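# Multi-Site Causal Inference with Site Effects and No Local Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining sites with different treatment policies can restore overlap that no single site has, provided the site does not itself affect the outcome. We show that this proviso can largely be removed. Each site may shift the mean outcome, equally in both arms, by an unrestricted combination of $p$ known nondegenerate features of the covariates. The shift may be related in any way to the site's policy.

For sites with comparable case mix and Gaussian errors, the variance bound for the Average Treatment Effect (ATE) is finite exactly when three conditions hold. There is global overlap, each site contributes at least $p+1$ patients, and the sites do not form an unbalanced *mirror network*, in which every site follows one deterministic rule or its exact opposite. For site intercepts, the cost of site effects is at most of order $1/\Delta$, where $\Delta$ is the distance to the nearest mirror network. This order is sharp.

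We then construct an estimator with uniformly valid root-$n$ confidence intervals that attains the bound under constant error variance. It requires strict global overlap, $\Delta$ bounded below, VC-type models for local propensity scores and case mix, a bounded common outcome regression and sub-Gaussian errors. It needs no local overlap and no smoothness of the outcome regression. With site intercepts, two patients per site suffice.

## 1 Introduction

Estimating an ATE from observational data requires similar patients to receive different treatments. A hospital that follows a protocol offers no such comparison. Khellaf, Bellet and Josse (2025) observed that a network of such hospitals can offer one. The global propensity score is an average of the local scores, so it can stay away from $0$ and $1$ even when every local score equals $0$ or $1$.

Their method compares patients across sites, and so assumes that the site carries no information about potential outcomes given the covariates. This is doubtful in the very networks that benefit most, since hospitals with different protocols tend to differ in staff and equipment as well. They propose adjusting for site-level covariates $Z$. However, if $Z$ takes a different value at each site, then $Z$ determines the site, and the adjusted global score is again the local one. For unexplained site effects, they expect the advantage over meta-analysis to shrink. They also list the need for large sites as a limitation.

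An analyst thus appears to have a choice between borrowing overlap and allowing site effects. We determine when both are possible.

**Contributions.** We allow additive site effects of dimension $p$ with unrestricted coefficients.

1. For sites with comparable case mix, global overlap still suffices, with a single exception that we describe completely (Theorem 1). The cost of site effects is bounded independently of the number of sites and of the complexity of their rules.
2. We give the local asymptotic minimax bound under Gaussian errors for every site size $m$. Uniformly consistent estimation is impossible when $m\le p$ (Theorem 2).
3. Under the conditions listed in the abstract, we attain this bound for every fixed $m\ge p+1$ without a model for the common outcome regression (Theorem 3). Each site has its own rule and case mix, and neither can be learned from its data.
4. For a fixed number of large sites, the best variance lies between those of the pooled and meta-analysis oracles. It can be finite when meta-analysis is undefined (Theorem 4).

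These results are statistical. We give no communication or running-time guarantees.

**Related work.** Removing unit-specific coefficients by projection, which takes $p+1$ observations per unit, is due to Chamberlain (1992). Henderson, Carroll and Li (2008) treat fixed effects with a smooth nonparametric regression. The closest identification result is that of Cattaneo et al. (2021), who extrapolate between regression discontinuity cutoffs by assuming a constant difference between groups. We cover arbitrary rules and classify the failures. Arkhangelsky and Imbens (2024) and Ben-Michael, Feller and Keele (2026) handle small clusters by conditioning on cluster-level sufficient statistics, which requires overlap given those statistics.

Variances in two-way models are known to be effective resistances (Rücker, 2012; Jochmans and Weidner, 2019; Chen, Xi and Yu, 2024), and our bound has this form. The new point is that a binary treatment forces the underlying network to be well connected unless it is close to a mirror network. The proof combines a pigeonhole argument with path comparison in the style of Diaconis and Stroock (1991).

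Without an outcome model, some restriction on treatment assignment is necessary (Robins and Ritov, 1997). We borrow from Wang and Shah (2024) the idea of imputing outcomes so as to cancel the error of the weights. They treat a single population with a sparse logistic score. Hirshberg and Wager (2021) and Gu et al. (2026) balance over an outcome class instead. Our weights solve an integral equation involving the other patients of the same site, so these constructions do not apply directly. Standard debiased learning (Chernozhukov, Newey and Singh, 2022) would require a convergence rate for the outcome regression.

To our knowledge, no earlier root-$n$ result allows together (i) site effects confounded with policy, (ii) no overlap at any site, (iii) sites of bounded size and (iv) an arbitrary bounded common outcome regression.

## 2 Preliminaries

### 2.1 Multi-Site Data with Site Effects

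A site $H$ is drawn from a law $\rho$ on a finite or infinite set of sites. At site $k$, the covariates $X\in\mathbb R^d$ have law $P_k$, and the treatment $W\in\{0,1\}$ has local propensity score $e_k$. Let $P=\int P_k\,\rho(dk)$ and $e(x)=\mathbb P(W=1\mid X=x)$. We write $S=(X,W)$ and let $Q_k$ be its law at site $k$. For any score, $e(x,1)=e(x)$ and $e(x,0)=1-e(x)$. Integrals are written $Pf$. The observed outcome is $Y=Y(W)$.

**Assumption 1** (Unconfoundedness within sites). $\{Y(0),Y(1)\}\perp\!\!\!\perp W\mid(X,H)$.

**Assumption 2** (Site effects). For a known map $\phi:\mathbb R^d\to\mathbb R^p$ with $p\ge1$ and $|\phi|\le1$,
$$\mathbb E[Y(w)\mid X=x,H=k]=\mu(x,w)+a_k^\top\phi(x),$$
where $\mu$ is bounded and measurable and the vectors $a_k$ are unrestricted.

The choice $\phi\equiv1$ gives site intercepts, and further features give site-specific slopes. Put $\varepsilon=Y-\mathbb E[Y\mid S,H]$, $\tau(x)=\mu(x,1)-\mu(x,0)$ and $\tau_k=P_k[\tau(X)]$. The ATE is
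$$\tau=L(\mu),\qquad L(u):=P[u(\cdot,1)-u(\cdot,0)].$$

**Assumption 3** (Comparable case mix and nondegenerate features). For some $\kappa\in(0,1]$ and all $k$, $\kappa P\le P_k\le P/\kappa$. Moreover, there is a convex nondecreasing $\psi:[0,1]\to[0,1]$, positive on $(0,1]$, such that
$$P[g\,\phi\phi^\top]\succeq\psi(Pg)\,I\quad\text{for all }g:\mathbb R^d\to[0,1].$$

*Remark (Nondegeneracy).* For intercepts, take $\psi(t)=t$. In general, $\psi$ exists exactly when $P(b^\top\phi=0)=0$ for all $b\ne0$. Necessity follows by taking $g$ to be an indicator. For sufficiency, compactness gives $\sup_{|b|=1}P(|b^\top\phi|\le z)\to0$ as $z\to0$. Hence $\psi_0(t)=\inf\{\lambda_{\min}(P[g\phi\phi^\top]):Pg\ge t\}$ is positive for $t>0$ and nondecreasing, and $\psi(t)=\int_0^t\psi_0$ works.

Until Section 3.3, we draw $K$ sites independently from $\rho$ and $m$ independent patients from each, so that $n=Km$. We observe $(X,W,Y)$ and which patients were drawn together. The size $m$ is fixed and $K\to\infty$.

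### 2.2 Pooled and Meta-Analysis Benchmarks

Following Khellaf et al., define
$$\mathcal O_{\rm global}=P\Big[\frac1{e(1-e)}\Big],\qquad \mathcal O_k=P_k\Big[\frac1{e_k(1-e_k)}\Big].$$
Consider finitely many large sites with constant error variance $\sigma^2$. The oracle pooled augmented estimator has asymptotic variance $\mathbb V[\tau(X)]+\sigma^2\mathcal O_{\rm global}$, but assumes that there are no site effects. The meta-analysis oracle tolerates site effects and has variance $\mathbb V[\tau(X)]+\sigma^2\,\mathbb E[\mathcal O_H]$. This is infinite as soon as one site follows a deterministic rule.

## 3 Borrowing Overlap under Site Effects

### 3.1 Network Overlap

For the $m$ patients of one site, let $\Phi$ be the $m\times p$ matrix with rows $\phi(X_j)^\top$. Let $M$ be the orthogonal projection onto the complement of its column space. For a function $u$, write $\mathbf u=(u(S_j))_{j\le m}$. Define
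$$\mathcal E_m(u)=\frac1m\mathbb E|M\mathbf u|^2,\qquad \mathcal E_\infty(u)=\mathbb E\min_b Q_H(u-b^\top\phi)^2 .$$
These measure how much of a change $u$ in the outcome regression cannot be absorbed by site effects. The *network overlap* is
$$\mathcal O_m=\sup\big\{L(u)^2/\mathcal E_m(u):\ u\text{ bounded},\ L(u)\ne0\big\},\qquad m\le\infty .$$
For intercepts, $\mathcal O_\infty$ is an effective resistance in the graph that joins each site to the patient profiles $(x,w)$ seen there.

For a deterministic rule $\pi:\mathbb R^d\to\{0,1\}$, let $A_k(\pi)=P[e_k(X,\pi(X))]$ be the probability that site $k$ agrees with $\pi$. Set
$$\Delta=\inf_\pi\ \mathbb E\min\{A_H(\pi),\,1-A_H(\pi)\}.$$
The sites form a *mirror network* if, for some $\pi$, almost every site has $e_k=\pi$ or $e_k=1-\pi$ almost everywhere. Thus $\Delta$ is the fraction of treatment decisions that must change to obtain one. A mirror network is *balanced* if $P[(2\pi-1)\phi]=0$.

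**Theorem 1** (When global overlap suffices). *Under Assumption 3:*

*(i) We have*
$$\mathcal O_{\rm global}\le\mathcal O_\infty\le\min\Big\{\mathbb E[\mathcal O_H],\ \frac{12}{\kappa\,\psi(\Delta/2)}\,\mathcal O_{\rm global}\Big\}.$$

*(ii) If $m\le p$, then $\mathcal O_m=\infty$. If $m\ge p+1$, then $\mathcal O_\infty\le\mathcal O_m\le(1+C/m)\mathcal O_\infty$, where $C$ depends only on $p$, $\kappa$ and $\psi(1)$. For intercepts, $\mathcal O_m=\frac m{m-1}\mathcal O_\infty$.*

*(iii) $\Delta=0$ if and only if the sites form a mirror network. Moreover, $\mathcal O_m<\infty$ if and only if $\mathcal O_{\rm global}<\infty$, $m\ge p+1$ and the sites do not form an unbalanced mirror network.*

The proof is in Appendix A.1. Where two sites treat patients alike, they reveal the difference between their site effects. Where they treat patients differently, they then reveal the treatment effect. Agreement is hard to avoid, because among any three binary decisions two coincide.

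Treated-only sites combined with external control arms form a mirror network, which is unbalanced for intercepts. Theorem 1 shows that this familiar failure, up to relabelling the arms on part of the covariate space, is the only one.

*Example.* Let $\phi\equiv1$ and let $X$ be uniform on $[0,1]$ at every site. Fix $0<z\le1/2$. Four equally likely sites treat, respectively, nobody, those with $x<z$, those with $x\ge z$, and everybody. Every $\mathcal O_k$ is infinite, while $\mathcal O_{\rm global}=4$ and $\Delta=z/2$. The function $u(x,w)=w$ has $L(u)=1$ and $\mathcal E_\infty(u)=z(1-z)/2$. Hence $1/\Delta\le\mathcal O_\infty\le96/\Delta$, so the order $1/\Delta$ in Theorem 1 is sharp.

*Remark (Some restriction on site effects is needed).* With deterministic rules, the same $u$ gives $\mathcal O_\infty\ge1/\mathbb E\min_bP_H(e_H-b^\top\phi)^2$. This diverges along increasing feature spaces whose union is dense in $L_2(P)$.

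We next show that $\mathcal O_m$ limits every estimator. Put
$$V_m=\mathbb V[\tau(X)]+(m-1)\mathbb V[\tau_H]+\sigma^2\mathcal O_m .$$
Given a population, let $\mathcal N_\delta$ contain all populations with the same local scores and error laws that are obtained by:

- adding to $\mu$ a function bounded by $\delta$;
- reweighting $\rho$, and reweighting all $P_k$ by one common function, with weights in $[e^{-\delta},e^\delta]$ before normalization;
- giving the sites arbitrary, possibly random, coefficients $a$.

**Theorem 2** (Lower bound). *Let Assumptions 1 and 2 hold, with $\varepsilon\mid(S,H)\sim N(0,\sigma^2)$. For every $\delta>0$ and every sequence of estimators,*
$$\lim_{c\to\infty}\liminf_{K\to\infty}\ \sup_{\mathcal N_\delta}\ \mathbb E\min\{c,\ n(\hat\tau-\tau)^2\}\ge V_m .$$
*If Assumption 3 also holds, and either $m\le p$ or the network is an unbalanced mirror, then no estimator is uniformly consistent on $\mathcal N_\delta$.*

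The proof is in Appendix A.2.

### 3.2 Estimation from Small Sites

A bounded function class is *VC-type* if its $L_2(R)$ covering numbers at radius $z\in(0,1)$ are at most $(C/z)^{C}$, uniformly over finitely supported probability measures $R$.

**Assumption 4** (Local models). There are known VC-type classes $\mathcal G$ and $\mathcal R$, with values in $[0,1]$ and $[\sqrt\kappa,1]$ respectively, such that $e_k\in\mathcal G$ and $P_k(dx)\propto r_k(x)\nu(dx)$ with $r_k\in\mathcal R$. The probability measure $\nu$ is arbitrary and unknown.

This covers logistic scores, linear threshold rules and trees of bounded depth, with unrelated parameters at different sites. It also covers multinomial logistic membership weights with bounded covariates and slopes.

Fix $\eta>0$. Let $\mathcal P$ contain all populations that satisfy Assumptions 1–4 with given $\kappa,\psi,\mathcal G,\mathcal R$, and
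$$\eta\le e\le1-\eta,\quad \Delta\ge\eta,\quad |\mu|\le1/\eta,\quad \mathbb E[\varepsilon^2\mid S,H]\ge\eta,\quad \mathbb E[\exp(\eta\varepsilon^2)\mid S,H]\le2 .$$
The estimator may depend on these constants and classes. As usual, suprema and approximate minimizers are assumed measurable.

**Oracle weights.** Fix $m\ge p+1$. Let $\lambda$ be $P$ times counting measure on $\{0,1\}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $q_k=dQ_k/d\lambda$. For $s=(x,w)$ and $s'=(x',w')$, define
$$D(s)=\mathbb E\big[q_H(s)M_{11}(x,X_2,\dots,X_m)\big],$$
$$\Gamma(s,s')=(m-1)\,\mathbb E\big[q_H(s)q_H(s')M_{12}(x,x',X_3,\dots,X_m)\big].$$
Let $Th=Dh+\Gamma h$, where $\Gamma h(s)=\langle\Gamma(s,\cdot),h\rangle$. Expanding $(M\mathbf h)_j$ gives
$$\mathbb E\big[(M\mathbf h)_j\mathbf 1\{W_j=w\}\mid X_j=x\big]=Th(x,w),\qquad \mathcal E_m(h)=\langle h,Th\rangle. \tag{1}$$
The oracle weights of a site are $M\mathbf u$, where $u$ solves
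$$Tu=\chi,\qquad \chi(x,w)=2w-1. \tag{2}$$

For intercepts and finitely many sites, write $\omega_k(x)=\mathbb P(H=k\mid X=x)$. Then $\bar u=\frac{m-1}m u$ satisfies
$$\bar u(x,w)=\frac{2w-1+\sum_k\omega_k(x)e_k(x,w)\,Q_k\bar u}{\sum_k\omega_k(x)e_k(x,w)} .$$
This is the inverse propensity weight of Khellaf et al., corrected by a second aggregation of the same local scores.

Lemma 3 shows that $D,\Gamma,u$ lie in known classes $\mathcal D,\mathcal K,\mathcal U$ with uniform entropy $O(z^{-\beta})$ for some $\beta\in(0,2)$, however many different sites there are. Set
$$\zeta=\tfrac1{2+\beta}-\tfrac14,\quad N=\lfloor K^{1/(1+\zeta/4)}\rfloor,\quad J=\lfloor K/N\rfloor-3,\quad\gamma=N^{-1/4-\zeta/2},\quad t=\gamma\log N .$$
Form two training folds, one pilot fold and $J$ main folds, each of $N$ sites. Let $B$ be a sufficiently large constant depending only on $\mathcal P$ and $m$, and put
$$\mathcal H=\{f-f'-b^\top\phi:\ f,f'\in\mathcal U,\ |b|\le B\}.$$

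**Step 1: training.** Pair the sites of the two training folds, and let $X_1'$ be the first covariate vector of the partner site. Obtain $\hat D\in\mathcal D$, $\hat\Gamma\in\mathcal K$ and $\hat u\in\mathcal U$ by minimizing, to within $1/N$, the respective averages of
$$\sum_wf(X_1,w)^2-2M_{11}f(S_1),$$
$$\sum_{w,w'}f\big((X_1,w),(X'_1,w')\big)^2-2(m-1)M_{12}f(S_1,S_2),$$
$$m^{-1}|M\mathbf f|^2-2\{f(X_1,1)-f(X_1,0)\}.$$
Also fit any working outcome regression $\tilde\mu$ bounded by $1/\eta$. The choice $\tilde\mu=0$ is allowed.

**Step 2: pilot.** With sums over pilot sites $i$, let $\lambda_0f=N^{-1}\sum_{i,w}f(X_{i1},w)$ and define
$$\hat Th(s)=\hat D(s)h(s)+\lambda_0[\hat\Gamma(s,\cdot)h],\qquad \hat\ell(h)=\frac1{Nm}\sum_i\mathbf h_i^\top M_i\mathbf Y_i,$$
$$\hat{\mathcal H}=\{h\in\mathcal H:\lambda_0h^2\le t^2\}.$$

**Step 3: imputation by columns.** In a main fold, *column $j$* consists of the $j$th patient of each site. For each column separately, choose $(\theta_{ij}(w))_{i,w}\in[-B,B]^{2N}$ closest in Euclidean distance to $(\tilde\mu(X_{ij},w))_{i,w}$, subject to
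$$\sup_{h\in\hat{\mathcal H}}\Big|\frac1N\sum_{i,w}\theta_{ij}(w)\,\hat Th(X_{ij},w)-\hat\ell(h)\Big|\le t^2 . \tag{3}$$
If (3) is infeasible, use the values of $\tilde\mu$. Working by columns ensures that a patient's imputation does not use the other patients of the same site, so identity (1) remains applicable.

**Step 4: estimation.** Put $\hat\alpha_{ij}=(M_i\hat{\mathbf u}_i)_j$. On main fold $l$, compute
$$\hat\tau_l=\frac1{Nm}\sum_{i,j}\Big[\theta_{ij}(1)-\theta_{ij}(0)+\hat\alpha_{ij}\{Y_{ij}-\theta_{ij}(W_{ij})\}\Big].$$
Report $\hat\tau=J^{-1}\sum_l\hat\tau_l$ and $\hat V=\frac{Nm}{J-1}\sum_l(\hat\tau_l-\hat\tau)^2$.

**Theorem 3** (Efficient estimation). *Fix $m\ge p+1$.*

*(i) For any choice of $\tilde\mu$, uniformly over $\mathcal P$, we have $\hat V=O_P(1)$ and*
$$\sqrt{n/\hat V}\,(\hat\tau-\tau)\to N(0,1).$$

*(ii) There is a single choice of $\tilde\mu$ such that, for every population in $\mathcal P$,*
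$$\hat\tau=\frac1n\sum_{i\le K,\,j\le m}\big[\tau(X_{ij})+(M_i\mathbf u_i)_j\,\varepsilon_{ij}\big]+o_P(n^{-1/2}). \tag{4}$$
*If the conditional error variance is a constant $\sigma^2$, then $\sqrt n(\hat\tau-\tau)\to N(0,V_m)$. The same limit holds along any sequence of populations in $\mathcal P\cap\mathcal N_{\delta_K}$ with $\delta_K\to0$.*

The proof is in Appendix A.3. Validity is uniform over all bounded outcome regressions, whereas efficiency is local.

*Remark (Further site heterogeneity).* Add to Assumption 2 a uniformly bounded term $b_k(x,w)$ of any form, with $\mathbb E[b_H(x,w)\mid P_H,e_H]=0$. This leaves the ATE unchanged and adds to each error a bounded term that is centered given $S_1,\dots,S_m$. The proof of part (i) still applies. Sites may therefore also modify the treatment effect, provided the modification is unrelated to their rule and case mix. Arkhangelsky and Imbens (2022) study a similar robustness property for panels.

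### 3.3 A Fixed Number of Large Sites

We return to the sampling scheme of Khellaf et al. There are finitely many sites, and $n\to\infty$ independent patients are observed with their site labels. Put $V^\star=\mathbb V[\tau(X)]+\sigma^2\mathcal O_\infty$.

**Theorem 4** (Large sites). *Consider a population in $\mathcal P$ with finitely many sites and constant error variance $\sigma^2$. For every $\delta>0$, there is an estimator for which $\sqrt n(\hat\tau-\tau)$ converges to a centered normal law with variance at most $V^\star+\delta$. With Gaussian errors, no estimator has local asymptotic minimax risk below $V^\star$.*

The proof is in Appendix A.4. By Theorem 1(i), $V^\star$ is finite on $\mathcal P$ and lies between the two benchmarks of Section 2.2.

## 4 Conclusion, Limitations and Future Work

Differences between treatment policies can supply overlap even when they are confounded with additive site effects. Among sites with comparable case mix and at least $p+1$ patients, the only obstruction is the unbalanced mirror network. Away from mirror networks, under the conditions of Theorem 3, efficient inference needs neither large sites nor a model for the common outcome regression.

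Several restrictions remain. The confounded part of the site effect must be the same in both arms. The necessity of $p+1$ patients uses unbounded site coefficients. Theorems 2 and 3 assume equal site sizes, and optimality is proved only for Gaussian errors of constant variance. Finally, Steps 1–3 optimize over large classes and combine covariates from different sites. A practical federated implementation and its empirical evaluation are left open.

## Impact Statement

This work is theoretical. Applications still depend on the absence of unmeasured patient-level confounding and on the assumed form of the site effects.

## A Proofs

### A.1 Proof of Theorem 1

The argument rests on two inequalities for the forms $\mathcal E_m$.

**Lemma 1** (Poincaré inequality). *Under Assumption 3, if $\Delta>0$, every $u$ with $\mathbb E u(S)^2<\infty$ satisfies*
$$\min_b\mathbb E\{u(S)-b^\top\phi(X)\}^2\le\frac{12}{\kappa\psi(\Delta/2)}\,\mathcal E_\infty(u).$$

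*Proof.* Let $b_k$ minimize $Q_k(u-b^\top\phi)^2$, and let $R_k$ be the minimum. Since $P_k[\phi\phi^\top]\succeq\kappa\psi(1)I$, the minimizer is unique and $\mathbb E|b_H|^2<\infty$. Put
$$g_{kl}(x)=\sum_we_k(x,w)e_l(x,w),\qquad A_{kl}=Pg_{kl}.$$
Below, $k,l,j$ are independent draws from $\rho$.

In each term of $g_{kl}$, write $(b_k-b_l)^\top\phi=(u-b_l^\top\phi)-(u-b_k^\top\phi)$. Assumption 3 gives
$$\psi(A_{kl})|b_k-b_l|^2\le P\big[g_{kl}\{(b_k-b_l)^\top\phi\}^2\big]\le\frac2\kappa(R_k+R_l).$$
Therefore
$$F:=\mathbb E\big[\psi(A_{kl})|b_k-b_l|^2\big]\le4\mathcal E_\infty(u)/\kappa .$$

Draw $X\sim P$ and let the three sites assign treatments independently given $X$. Two of the treatments agree, so $A_{kl}+A_{kj}+A_{lj}\ge1$. It follows that
$$A_{kl}+\min(A_{kj},A_{lj})\ge\min(A_{kj},1-A_{kj}).$$
With $\pi_z=\mathbf 1\{e_k>z\}$, we have $A_{kj}=\int_0^1A_j(\pi_z)\,dz$. By concavity,
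$$\mathbb E_j\min(A_{kj},1-A_{kj})\ge\int_0^1\mathbb E_j\min\{A_j(\pi_z),1-A_j(\pi_z)\}\,dz\ge\Delta . \tag{5}$$
Jensen's inequality now gives, for all $k,l$,
$$\psi(A_{kl})+\mathbb E_j\,\psi(\min(A_{kj},A_{lj}))\ge2\psi(\Delta/2).$$

Multiply by $|b_k-b_l|^2$ and average over $k,l$. In the second term, use $|b_k-b_l|^2\le2|b_k-b_j|^2+2|b_l-b_j|^2$ and the monotonicity of $\psi$. This yields
$$2\psi(\Delta/2)\,\mathbb E|b_k-b_l|^2\le5F .$$
With $\bar b=\mathbb E b_H$, we obtain $\mathbb E|b_H-\bar b|^2\le5\mathcal E_\infty(u)/(\kappa\psi(\Delta/2))$. Finally,
$$\mathbb E(u-\bar b^\top\phi)^2\le2\mathcal E_\infty(u)+2\mathbb E|b_H-\bar b|^2,$$
and $\kappa\psi(\Delta/2)\le1$. ∎

**Lemma 2** (Small sites). *Under Assumption 3 and for $m\ge p+1$,*
$$\mathcal E_m\le\mathcal E_\infty\le(1+C/m)\mathcal E_m,\qquad \mathbb E[M_{11}(x,X_2,\dots,X_m)\mid H]\ge c\quad\text{for all }x,$$
*where $c,C>0$ depend only on $p$ and $c_0=\kappa\psi(1)$.*

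*Proof.* Condition on $H=k$. Let $\Sigma=P_k[\phi\phi^\top]\succeq c_0I$ and $f=u-b_k^\top\phi$. Then $Q_k[f\phi]=0$ and $M\mathbf u=M\mathbf f$. The bound $|M\mathbf f|\le|\mathbf f|$ gives $\mathcal E_m\le\mathcal E_\infty$.

For $m=p+1$ and any vector $\mathbf y$,
$$\det[\Phi,\mathbf y]^2=\det(\Phi^\top\Phi)\,|M\mathbf y|^2\le(p+1)^p|M\mathbf y|^2 .$$
Adding rows cannot decrease the residual sum of squares $|M\mathbf y|^2$. The inequality therefore holds for larger $m$, with the determinant taken over the first $p+1$ rows.

An $r\times r$ matrix with independent rows distributed as $Z$ has expected squared determinant $r!\det\mathbb E[ZZ^\top]$. Taking $\mathbf y=\mathbf f$ gives $\mathbb E|M\mathbf f|^2\ge c\,Q_kf^2$, so $\mathcal E_m\ge(c/m)\mathcal E_\infty$. Taking $\mathbf y=(1,0,\dots,0)$ gives the bound on $M_{11}$, since the determinant then involves only rows $2,\dots,p+1$ of $\Phi$.

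For large $m$, let $\Omega$ be the event $\lambda_{\min}(\Phi^\top\Phi)<(m-1)c_0/2$. Let $\Omega_j$ be the same event with row $j$ deleted. Then $\Omega\subset\Omega_j$, and $\Omega_j$ is independent of $S_j$. Chebyshev's inequality in Frobenius norm gives $\mathbb P(\Omega_j)\le4/((m-1)c_0^2)$. Also $\mathbb E|\Phi^\top\mathbf f|^2\le mQ_kf^2$. Hence
$$\mathbb E|(I-M)\mathbf f|^2\le\frac{2\,\mathbb E|\Phi^\top\mathbf f|^2}{(m-1)c_0}+\sum_j\mathbb E[f(S_j)^2\mathbf 1_{\Omega_j}]\le C'Q_kf^2 .$$
Thus $\mathcal E_m\ge(1-C'/m)\mathcal E_\infty$. Use this bound for $m\ge2C'$ and the preceding one for $m<2C'$. ∎

*Proof of Theorem 1.* **(i)** Cauchy–Schwarz gives $L(u)^2\le\mathcal O_{\rm global}\,\mathbb E u(S)^2$ when $\mathcal O_{\rm global}$ is finite. The functions $u(x,w)=(2w-1)/\max\{e(x,w),z\}$, with $z\downarrow0$, show that
$$\sup_uL(u)^2/\mathbb E u(S)^2=\mathcal O_{\rm global},$$
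whether this is finite or not. Since $\mathcal E_\infty(u)\le\mathbb E u(S)^2$, the lower bound follows.

Because $L(u)=L(u-b^\top\phi)$, Lemma 1 gives the second upper bound. For the first, Cauchy–Schwarz within each site and then over sites gives
$$|L(u)|\le\mathbb E\sqrt{\mathcal O_HR_H}\le\sqrt{\mathbb E[\mathcal O_H]\,\mathcal E_\infty(u)}.$$

**(ii)** By Assumption 3, $\phi(X)$ lies in a given proper subspace with $P_k$-probability zero. For $m\le p$, the rows of $\Phi$ are therefore linearly independent almost surely. Then $M=0$ and $\mathcal O_m=\infty$. Lemma 2 handles $m\ge p+1$. For intercepts, unbiasedness of the sample variance gives $\mathcal E_m=\frac{m-1}m\mathcal E_\infty$.

**(iii)** A mirror network has $\Delta=0$. Conversely, $\min\{\mathbb P(U=U'),\mathbb P(U\ne U')\}$ is a pseudometric on binary random variables. Its triangle inequality through $\pi(X)$ gives $\mathbb E\min(A_{kj},1-A_{kj})\le2\Delta$. If $\Delta=0$, the left side of (5) vanishes for some $k$. Then some $\pi_z$ has $A_j(\pi_z)\in\{0,1\}$ for almost all $j$, so the network is a mirror.

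By (i) and (ii), it remains to consider a mirror network with $\mathcal O_{\rm global}<\infty$. The sites following $\pi$ and $1-\pi$ then have masses $\rho_+,\rho_->0$. Put $u_+(x)=u(x,\pi(x))$ and $u_-(x)=u(x,1-\pi(x))$. We have
$$L(u)=P[(2\pi-1)(u_+-u_-)],\qquad \mathcal E_\infty(u)\ge\kappa\sum_\pm\rho_\pm\min_bP(u_\pm-b^\top\phi)^2 .$$
If the network is balanced, subtracting any $b_\pm^\top\phi$ from $u_\pm$ leaves $L(u)$ unchanged. Cauchy–Schwarz then gives $\mathcal O_\infty<\infty$. If it is unbalanced, take $u_-=0$ and $u_+=b^\top\phi$ with $b=P[(2\pi-1)\phi]$. This gives $\mathcal E_\infty(u)=0$ and $L(u)\ne0$. ∎

### A.2 Proof of Theorem 2

Fix a bounded $u$ and $s>0$. Give each site an independent coefficient $a\sim N(0,s^2I)$. Consider the path indexed by small $z$ that:

- replaces $\mu$ by $\mu+zu$;
- reweights each $P_k$ by $\exp(z\tau(x))$;
- reweights $\rho$ by $\{P_k\exp(z\tau(X))\}^m$.

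This path lies in $\mathcal N_\delta$. The law of $(S_1,\dots,S_m)$ is tilted by $\exp(z\sum_j\tau(X_j))$. Given these variables, $\mathbf Y$ is normal with mean $\boldsymbol\mu+z\mathbf u$ and covariance $\Sigma_s=\sigma^2I+s^2\Phi\Phi^\top$.

Put $v=m^{-1}\mathbb V[\sum_j\tau(X_j)]=\mathbb V[\tau(X)]+(m-1)\mathbb V[\tau_H]$. The path is differentiable in quadratic mean. At $z=0$, the information per site and the derivative of the ATE are
$$I_s=mv+\mathbb E[\mathbf u^\top\Sigma_s^{-1}\mathbf u],\qquad \dot\tau=v+L(u).$$

By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), the limiting maximal risk of $\sqrt K(\hat\tau-\tau)$ under any bowl-shaped loss is at least the risk of $N(0,\dot\tau^2/I_s)$. The left side in Theorem 2 is therefore at least $m\dot\tau^2/I_s$. If $I_s=0\ne\dot\tau$, the data laws along the path coincide and the bound is infinite.

As $s\to\infty$, $\Sigma_s^{-1}\to M/\sigma^2$ boundedly. The bound becomes
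$$\frac{\{v+L(u)\}^2}{v+\mathcal E_m(u)/\sigma^2}.$$
Optimizing over multiples of $u$ gives $v+\sigma^2L(u)^2/\mathcal E_m(u)$. The supremum over $u$ is $V_m$.

In the last two cases of the theorem, Appendix A.1 provides a bounded $u$ with $\mathcal E_m(u)=0$ and $L(u)\ne0$. Compare $\mu$ and $\mu+zu$ for a fixed small $z$, without reweighting. For each $K$, their Kullback–Leibler divergence $\frac12Kz^2\,\mathbb E[\mathbf u^\top\Sigma_s^{-1}\mathbf u]$ tends to zero as $s\to\infty$. Their ATEs differ by $zL(u)$, which rules out uniform consistency. ∎

### A.3 Proof of Theorem 3

Constants depend only on $m$ and the quantities defining $\mathcal P$. Call a class *small* if it is bounded by $C$ and its logarithmic $L_2(R)$ covering numbers at radius $z\in(0,1)$ are at most $Cz^{-\beta}$, for all finitely supported probability measures $R$. Smallness is preserved by composition with fixed maps. It is also preserved by Lipschitz combinations of finitely many small classes and fixed bounded functions.

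**Lemma 3** (The oracle weights lie in a small class). *Equation (2) has a solution $u$ with $\mathcal E_m(u)=\mathcal O_m$. For some $\beta\in(0,2)$, there are known small classes $\mathcal D,\mathcal K,\mathcal U$ containing versions of $D,\Gamma,u$ for every population in $\mathcal P$.*

*Proof.* Lemmas 1 and 2 and strict global overlap give
$$\min_b\|h-b^\top\phi\|^2\le C\,\mathcal E_m(h). \tag{6}$$
The operator $T$ is bounded and self-adjoint, and it annihilates the span of $\phi$. By (6), it has a bounded inverse on the orthogonal complement of that span, which contains $\chi$. So (2) has a solution with $\|u\|\le C$. Since $L(f)=\langle\chi,f\rangle=\langle Tu,f\rangle$, Cauchy–Schwarz gives $\mathcal O_m=\mathcal E_m(u)$.

Lemma 2 also gives $D(s)\ge c\,\mathbb E q_H(s)=c\,e(s)\ge c\eta$. Therefore
$$u=(\chi-\Gamma u)/D .$$

Let $\mathcal F_1$ consist of $\mathcal R$ and all functions
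$$s\mapsto r(x)g(s)M_{1j}(x,x_2,\dots,x_m),\qquad j\in\{1,2\},$$
and let $\mathcal F_2$ consist of all functions
$$(s,s')\mapsto r(x)g(s)\,r(x')g(s')\,M_{12}(x,x',x_3,\dots,x_m).$$
Here $r\in\mathcal R$, $g\in\mathcal G$, and the $x_i$ are parameters. The entries of $M$ are bounded semialgebraic functions of $\Phi$, and semialgebraic families have finite VC dimension (Goldberg and Jerrum, 1995). Bounded VC-subgraph classes are VC-type, and so are products of VC-type classes. Hence $\mathcal F_1$ and $\mathcal F_2$ are VC-type.

Let $\mathcal C_i$ contain the integrals of members of $\mathcal F_i$ against signed measures of total variation at most $C$. On any finite set, these lie in the closed convex hull of $C(\mathcal F_i\cup-\mathcal F_i)$. The closed convex hull of a bounded class with covering numbers $O(z^{-V})$ has entropy $O(z^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Thus $\mathcal C_1$ and $\mathcal C_2$ are small for some $\beta<2$.

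Put $\bar r(x)=\mathbb E[r_H(x)/\nu r_H]\ge\sqrt\kappa$. Then $q_k(s)=r_k(x)e_k(s)/\{\bar r(x)\,\nu r_k\}$. The functions $\bar r$, $\bar rD$ and $\bar r\,\Gamma u$ belong to $\mathcal C_1$, the last because $\mathbb E|u(S_2)|\le C$. The function $\bar r(x)\bar r(x')\Gamma(s,s')$ belongs to $\mathcal C_2$.

Consequently $D$, $\Gamma$ and $u=(\chi\bar r-\bar r\,\Gamma u)/(\bar rD)$ are ratios built from these classes, with denominators bounded below by known constants. Define $\mathcal D,\mathcal K,\mathcal U$ as the sets of all such ratios, with denominators truncated below at those constants. ∎

**Lemma 4** (Deviation bound). *Let $\mathcal F$ be small, and let $\mathbb E_N$ be an average over $N\ge3$ i.i.d. observations. With probability at least $1-CN^{-\zeta/2}\log N$, every $g=cf$ with $f\in\mathcal F$ and $0\le c\le\log N$ satisfies*
$$|(\mathbb E_N-\mathbb E)g|\le\gamma\big\{\gamma+(\mathbb E g^2)^{1/2}\big\}.$$

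*Proof.* Enlarge $\mathcal F$ to contain $zf$ for all $z\in[0,1]$. It remains small. Let $Z$ be the supremum of $|(\mathbb E_N-\mathbb E)f|$ over members with $\mathbb E f^2\le\delta^2$. The local maximal inequality of van der Vaart and Wellner (2011, Theorem 2.1) gives
$$\mathbb E Z\le C\big(\delta^{1-\beta/2}N^{-1/2}+\delta^{-\beta}N^{-1}\big).$$
For $\delta=N^{-1/(2+\beta)}=\gamma N^{-\zeta/2}$, this is at most $C\delta^2$. By Markov's inequality, $Z\le\gamma\delta/\log N$ with the stated probability. Rescaling $f$ gives $|(\mathbb E_N-\mathbb E)g|\le Z\{c+(\mathbb E g^2)^{1/2}/\delta\}$, which proves the claim. ∎

*Proof of Theorem 3.* Until the efficiency step, all bounds hold with probability tending to one, uniformly over $\mathcal P$. Note that $J\asymp N^{\zeta/4}$ and $JNm/n\to1$.

**Training.** The excess risks of the three losses in Step 1 are
$$\|f-D\|^2,\qquad \|f-\Gamma\|^2_{L_2(\lambda\otimes\lambda)},\qquad \mathcal E_m(f-u).$$
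Each class of excess losses is small. In each case the second moment of the excess loss is at most a constant times its mean. For the first two losses this follows from $q_k\le1/\kappa$. For the third it follows from (6), because that loss is unchanged when $b^\top\phi$ is added to $f$.

By Lemma 4, each excess risk $R^2$ satisfies $R^2\le N^{-1}+\gamma(\gamma+CR)$. Hence
$$\|\hat D-D\|+\|\hat\Gamma-\Gamma\|_{L_2(\lambda\otimes\lambda)}+\mathcal E_m(\hat u-u)^{1/2}\le C\gamma . \tag{7}$$

Let $h^*$ be $\hat u-u$ minus its $L_2(\lambda)$ projection on the span of $\phi$. Let $\mu^*$ be the function of the form $\mu+b^\top\phi$ closest to $\tilde\mu$. Both projection coefficients are bounded, because $P[\phi\phi^\top]\succeq\psi(1)I$. For $B$ large enough, we therefore have
$$h^*\in\mathcal H,\qquad\|h^*\|\le C\gamma,\qquad Th^*=T\hat u-\chi,\qquad|\mu^*|\le B .$$
Also $M\mathbf Y=M(\boldsymbol\mu^*+\boldsymbol\varepsilon)$, whatever the site coefficients are.

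**Pilot.** Condition on the training folds. Lemma 4 gives $|\lambda_0h^2-\|h\|^2|\le\gamma(\gamma+C\|h\|)$ on $\mathcal H$. For large $N$, it follows that $h^*\in\hat{\mathcal H}$ and that $\|h\|\le2t$ on $\hat{\mathcal H}$.

The variable $m^{-1}\mathbf h^\top M\mathbf Y$ has mean $\langle\mu^*,Th\rangle$ and second moment at most $C\|h\|^2$. Its restriction to $\{|M\mathbf Y|\le\log N\}$ is $\log N$ times a member of a small class. The remainder is bounded, uniformly in $h$, by a variable of mean $O(1/N)$, because the errors are sub-Gaussian. Lemma 4 and Markov's inequality yield
$$\sup_{h\in\hat{\mathcal H}}|\hat\ell(h)-\langle\mu^*,Th\rangle|\le C\gamma t . \tag{8}$$

Next write
$$(\hat T-T)h(s)=(\hat D-D)(s)h(s)+(\hat\Gamma-\Gamma)h(s)+(\lambda_0-\lambda)[\hat\Gamma(s,\cdot)h].$$
By (7), the first two terms have $L_1(\lambda)$ norm at most $C\gamma\|h\|$. The inner product of the third term with $\mu^*$ is $(\lambda_0-\lambda)[gh]$, where $g(s')=\langle\mu^*,\hat\Gamma(\cdot,s')\rangle$ is fixed and bounded. Lemma 4 gives
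$$\sup_{h\in\hat{\mathcal H}}|\langle\mu^*,(\hat T-T)h\rangle|\le C\gamma t . \tag{9}$$
For the fixed function $h^*$, the third term has expected $L_1(\lambda)$ norm at most $C\gamma N^{-1/2}=o(\gamma^2)$. Therefore
$$\|(\hat T-T)h^*\|_{L_1(\lambda)}\le C\gamma^2 . \tag{10}$$

**Feasibility.** From now on, condition also on the pilot fold. For any function $h$,
$$|\hat Th(s)|\le C\{|h(s)|+(\lambda_0h^2)^{1/2}\}.$$
Applied to differences, this shows that the functions $x\mapsto\sum_w\mu^*(x,w)\hat Th(x,w)$, for $h\in\mathcal H$, form a small class. For $h\in\hat{\mathcal H}$, their $L_2(P)$ norms are at most $Ct$.

Lemma 4, (8) and (9) now show that the values $\mu^*(X_{ij},w)$ make the left side of (3) at most $C\gamma t\le t^2$. This fails in a given column with probability $O(N^{-\zeta/2}\log N)$. There are $Jm=O(N^{\zeta/4})$ columns, so these values are feasible in all of them with probability tending to one.

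**Decomposition.** Put $\vartheta_{ij}(w)=\theta_{ij}(w)-\mu^*(X_{ij},w)$ and
$$\xi_{ij}=\sum_w\vartheta_{ij}(w)\big[T\hat u(X_{ij},w)-\hat\alpha_{ij}\mathbf 1\{W_{ij}=w\}\big].$$
Using $M\mathbf Y=M(\boldsymbol\mu^*+\boldsymbol\varepsilon)$ and $Th^*=T\hat u-\chi$, we have the exact identity
$$\hat\tau_l-\tau=Z_l/\sqrt{Nm}-b_l,$$
where
$$Z_l=\frac1{\sqrt{Nm}}\sum_{i,j}\big[\tau(X_{ij})-\tau+\hat\alpha_{ij}\varepsilon_{ij}+\xi_{ij}\big],\qquad b_l=\frac1{Nm}\sum_{i,j,w}\vartheta_{ij}(w)\,Th^*(X_{ij},w).$$

**Bias.** Both $\theta$ and $\mu^*$ satisfy (3) at $h^*$. Hence
$$|b_l|\le2t^2+\frac{2B}{Nm}\sum_{i,j,w}|(\hat T-T)h^*(X_{ij},w)| .$$
By (10) and Markov's inequality, $J^{-1}\sum_l|b_l|=O_P(t^2)$. Since $t^2=N^{-1/2-\zeta}\log^2N$,
$$J^{-1}\sum_l|b_l|=o_P(n^{-1/2}),\qquad\max_l|b_l|=o_P(N^{-1/2}). \tag{11}$$

**Normality.** Fix a fold and a column $j$, and condition on the covariates in that column. The $\vartheta_{ij}$ are then fixed, and the sites remain independent. By (1), the variables $\xi_{1j},\dots,\xi_{Nj}$ are independent, bounded and centered. The other terms of $Z_l$ form a sum of independent centered site contributions with bounded fourth moments.

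Adding over the $m$ columns, we conclude that $Z_1,\dots,Z_J$ are independent, identically distributed and centered, with $\mathbb E Z_l^4\le C$. Given the sites, covariates and treatments, the errors are independent and centered. Thus
$$\mathbb V[Z_l]\ge\eta\,\mathcal E_m(\hat u)\ge3\eta$$
for large $N$, by (7) and $\mathcal E_m(u)=\mathcal O_m\ge\mathcal O_{\rm global}\ge4$.

Lyapunov's theorem applies to $J^{-1/2}\sum_lZ_l$, and Chebyshev's inequality shows that the sample variance of the $Z_l$ is consistent. Together with (11), this proves (i).

**Efficiency.** Choose a sequence $g_1,g_2,\dots$ of functions bounded by $1/\eta$ that is dense among such functions in $L_2$ of every finite Borel measure. Rational-valued simple functions on a countable generating algebra will do. Let $\tilde\mu$ minimize the training average of $m^{-1}|M(\mathbf Y-\mathbf g)|^2$ over the first $\lceil\log N\rceil$ members.

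This loss has bounded variance, and its mean is $\mathcal E_m(g-\mu)$ plus a constant. Chebyshev's inequality and a union bound give $\mathcal E_m(\tilde\mu-\mu)\to0$ in probability. By (6), $\|\tilde\mu-\mu^*\|\to0$ in probability.

Step 3 is a Euclidean projection onto a closed convex set. Whenever $\mu^*$ is feasible,
$$\sum_{i,w}\vartheta_{ij}(w)^2\le\sum_{i,w}(\tilde\mu-\mu^*)(X_{ij},w)^2 .$$
Otherwise $\vartheta$ is bounded. The contribution of the $\xi_{ij}$ to $Z_l$ is therefore centered, with second moment at most $C\|\tilde\mu-\mu^*\|^2+o(1)$. Replacing $\hat u$ by $u$ in the error term changes $Z_l$ by a centered variable with second moment $O(\gamma^2)$. The main folds are independent and contain a fraction $1-o(1)$ of the sites, so (4) follows. With constant error variance, the limiting variance is $v+\sigma^2\mathcal E_m(u)=V_m$.

Finally, consider a sequence in $\mathcal P\cap\mathcal N_{\delta_K}$. The law of $(S_1,\dots,S_m)$ changes by a density factor $1+O(\delta_K)$, and $\mu$ changes by at most $\delta_K$. Thus $\tilde\mu$ remains consistent, and $\mathcal E_m$ changes by a factor $1+O(\delta_K)$. By (6), $L(f)$ changes by $O(\delta_K)\,\mathcal E_m(f)^{1/2}$. Hence $\mathcal O_m$ and $V_m$ converge along the sequence, and the same argument gives the same limit. ∎

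### A.4 Proof of Theorem 4

Fix $m\ge p+1$ and $z\in(0,1)$, and let $G=\lfloor(1-z)n/m\rfloor$. Use the labels $H_1,\dots,H_G$ of the first $G$ patients as the sites of $G$ groups. Fill each group with $m$ unused patients from its site, chosen using only the labels. By the law of large numbers, there are enough patients with probability tending to one. Up to this event, the groups follow the sampling scheme of Section 2.1.

By (4), the estimator of Theorem 3(ii) satisfies
$$\hat\tau=\frac1G\sum_{i\le G}\tau_{H_i}+\frac1{Gm}\sum_{i,j}\big[\tau(X_{ij})-\tau_{H_i}+(M_i\mathbf u_i)_j\varepsilon_{ij}\big]+o_P(n^{-1/2}).$$

Let $n_k$ and $G_k$ count the patients and groups from site $k$. Let $\tilde\tau_k$ average $\tilde\mu(X,1)-\tilde\mu(X,0)$ over that site's patients in the main folds. This is consistent for $\tau_k$. Add $\sum_k(n_k/n-G_k/G)\tilde\tau_k$ to $\hat\tau$. The coefficients are $O_P(n^{-1/2})$, so this replaces the first term by $n^{-1}\sum_{i\le n}\tau_{H_i}$, up to $o_P(n^{-1/2})$.

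The new first term depends only on the labels. Given the labels, the second term is a sum of independent centered variables. The corrected estimator is therefore asymptotically normal with variance
$$\mathbb V[\tau_H]+\frac{\mathbb E\,\mathbb V[\tau(X)\mid H]+\sigma^2\mathcal O_m}{1-z}.$$
By Theorem 1(ii), this tends to $V^\star$ as $m\to\infty$ and $z\to0$.

For the lower bound, take a bounded $u$, with $b_k$ as in Lemma 1. Use the path $(\mu+zu,\ a_k-zb_k)$ and tilt the law of $(H,X)$ by $\exp(z\tau(X))$. At $z=0$, the information per patient is $\mathbb V[\tau(X)]+\mathcal E_\infty(u)/\sigma^2$, and the derivative of the ATE is $\mathbb V[\tau(X)]+L(u)$. Applying the local asymptotic minimax theorem and optimizing over $u$ as in Appendix A.2 gives $V^\star$. ∎
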